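# How Much Exploration Does Adaptive Neyman Allocation Need? A Sharp Threshold for Average Treatment Effect Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether plug-in Neyman allocation is efficient when nothing, or only a vanishing floor, keeps its assignment probabilities away from zero. We answer this for the design and the Adaptive Augmented Inverse Probability Weighting (A2IPW) estimator of Kato, Ishihara, Honda, and Narita (2020), with continuous outcomes and within-stratum sample moments. With $T$ units, $K=o(T)$ equally likely strata, and exploration rate $\gamma_t$, the estimator attains the semiparametric efficiency bound if and only if $K=o(\max\{\sqrt T,\,T\gamma_T\})$. For unequal strata, the criterion is an entropy condition. Above the threshold, the asymptotic variance acquires an explicit logarithmic factor, and no other estimator restores efficiency. At the threshold, without exploration, the limit is non-Gaussian and the Type I error of the $t$-test can be arbitrarily close to one. Estimating each variance from at least three observations, instead of two, removes the threshold and gives logarithmic regret with no exploration floor.

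## 1 Introduction

An adaptive experiment can improve on a randomized controlled trial (RCT) by sending more units to the treatment whose outcome is noisier. The noise levels must be learned from the same experiment, which creates a feedback loop. A treatment whose variance is underestimated is rarely assigned, so the error is slow to be corrected.

This paper determines when that loop destroys efficiency. Let $(X_t,Y_t(1),Y_t(0))$, $t=1,\dots,T$, be i.i.d. copies of a covariate and two potential outcomes $(X,Y(1),Y(0))$. The target is the average treatment effect (ATE)
$$\theta_0=\mathbb E[Y(1)]-\mathbb E[Y(0)].$$
Kato et al. (2020) propose an experiment with two steps.

- **Step 1.** In round $t$, observe $X_t$, draw $A_t$ from the estimated Neyman allocation, and observe $Y_t=Y_t(A_t)$.
- **Step 2.** Estimate $\theta_0$ with the A2IPW estimator.

Their design does not clip the assignment probability. It only replaces a nonpositive variance estimate by a constant, and optionally mixes in a fair coin at rate $O(t^{-1/2})$. Their proof of asymptotic normality uses a uniform bound on the inverse assignment probability, which the design does not supply. We ask when the design is efficient without that bound.

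The answer depends on one event. The first two outcomes of a treatment in a stratum lie within distance $u$ of each other with probability of order $u$. That treatment then waits about $1/u$ visits for its next unit, which receives a weight of about $1/u$. These spells are asymptotically harmless when strata are few. Without exploration, they become a first-order effect at $\sqrt T$ strata, even though the estimated means and assignment probabilities remain consistent.

### 1.1 Related Work

The efficiency bound is due to Hahn (1998). Hahn, Hirano, and Karlan (2011) minimize it over designs, and Armstrong (2022) shows that adaptive designs cannot improve on the minimum. Without covariates, convergence of randomized plug-in allocations is classical (Melfi, Page, and Geraldes, 2001).

Later guarantees use clipping (Dai, Gradu, and Harshaw, 2023; Neopane, Ramdas, and Singh, 2024), optimism (Neopane et al., 2025), or batching (Li, Simchi-Levi, and Zhao, 2024; Li and Simchi-Levi, 2026). The closest result is that of Cook, Mishler, and Ramdas (2024). They prove normality of the A2IPW estimator under a vanishing floor, provided that the nuisance errors vanish faster than the floor. For within-stratum moments, our results add the following.

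- **An exact condition.** A condition of their form asks for $\gamma_T\gg\sqrt{K/T}$. We show that no floor is needed when $K\ll\sqrt T$, and that $\gamma_T\gg K/T$ is necessary and sufficient otherwise.
- **The behavior when it fails.** We derive limit laws and a lower bound for all estimators.
- **A repair without a floor.** One more observation per stratum and treatment is enough.

Several ideas have precedents. Starr (1966) found a minimum initial sample size of three in sequential estimation of a normal mean, also caused by the lower tail of the sample variance. Cai and Rafi (2024) show that Neyman allocation based on a small pilot can lose to an RCT. Weak overlap is known to produce irregular rates and non-Gaussian limits (Khan and Tamer, 2010; Ma and Wang, 2020; Hadad et al., 2021). Here the target allocation has strict overlap, and the small probabilities come from learning it. Cattaneo, Jansson, and Ma (2019) find a $\sqrt T$ threshold caused by first-step bias, whereas our estimator is exactly unbiased.

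### 1.2 Organization

Section 2 gives the setting and Section 3 the experiment. Section 4 presents the results on estimation, and Section 5 treats testing. All proofs are in the appendices.

## 2 Semiparametric Efficiency Bound with Many Strata

The covariate $X$ is a stratum label, with probabilities $w_x>0$ on a finite or countable set. It may be a discrete covariate or the cell of a partition chosen before the experiment. The population may depend on $T$. Let $f_a(x)$ and $\sigma_a^2(x)$ be the conditional mean and variance of $Y(a)$, and put $\theta(x)=f_1(x)-f_0(x)$.

**Assumption 1 (Continuous outcomes).** $Y(a)\in[0,1]$, and its conditional density $p_a(\cdot\mid x)$ is $M$-Lipschitz on $[0,1]$, where $M$ does not depend on $a$, $x$, or $T$.

Assumption 1 is in force throughout. It bounds the densities by $1+M$, and hence bounds the variances away from zero. The next assumption is used only where stated.

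**Assumption 2 (Growing strata).** $\inf_x Tw_x\to\infty$.

The Neyman allocation and the minimized efficiency bound are
$$\pi^*(a\mid x)=\frac{\sigma_a(x)}{\sigma_1(x)+\sigma_0(x)},\qquad V_T=\mathbb E\big[(\sigma_1(X)+\sigma_0(X))^2+(\theta(X)-\theta_0)^2\big].$$
The bound $V_T$ is at most $2$ and is bounded away from zero. We call an estimator $\widetilde\theta_T$ *efficient* if $\sqrt{T/V_T}\,(\widetilde\theta_T-\theta_0)\xrightarrow{d}\mathcal N(0,1)$.

## 3 The Plug-in Adaptive Experiment

### 3.1 Step (1): Treatment-Assignment Phase

Fix $\varepsilon\in(0,1]$ and $m\in\{2,3\}$. In round $t$, consider the past units in stratum $X_t$ that received treatment $a$. Let $\widehat f_t(a)$ be their mean outcome, or $1/2$ if there are none. Let $\widehat\sigma_t^2(a)$ be their mean squared deviation from $\widehat f_t(a)$ if there are at least $m$ of them, and $\varepsilon$ otherwise. Assign $a$ with probability
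$$\pi_t(a)=\frac{\gamma_t}2+(1-\gamma_t)\frac{\widehat\sigma_t(a)}{\widehat\sigma_t(1)+\widehat\sigma_t(0)}.$$

The rule of Kato et al. (2020) is the case $m=2$, because the sample variance becomes positive almost surely at the second observation.

The exploration rate $\gamma_t\in[0,1]$ is a fixed nonincreasing sequence tending to zero. We assume that
$$\sum_{t\le T}\gamma_t=O(N_T),\qquad\text{where } N_T:=\max\{\sqrt T,\,T\gamma_T\}.\tag{1}$$
This covers $\gamma_t\equiv0$, every such sequence of order $O(t^{-1/2})$, and every power schedule. A fixed number of randomized initial rounds can be included by setting $\gamma_t=1$ in those rounds.

### 3.2 Step (2): ATE-Estimation Phase

The A2IPW estimator is $\widehat\theta_T=T^{-1}\sum_{t\le T}\Psi_t$, where
$$\Psi_t=\frac{\mathbf 1[A_t=1](Y_t-\widehat f_t(1))}{\pi_t(1)}-\frac{\mathbf 1[A_t=0](Y_t-\widehat f_t(0))}{\pi_t(0)}+\widehat f_t(1)-\widehat f_t(0).$$
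The variables $\Psi_t-\theta_0$ are integrable martingale differences.

## 4 Theoretical Results about Treatment Effect Estimation

### 4.1 The Efficiency Threshold

Define
$$L_x=\log\Big(1+\frac1{N_Tw_x}\Big),\qquad H_T=\sum_xw_xL_x,\qquad \Lambda_T=\sum_xw_xB_xL_x,$$
$$B_x=4\sum_{a\in\{1,0\}}\sigma_{1-a}(x)\int_0^1p_a(y\mid x)^2\big\{\sigma_a^2(x)+(y-f_a(x))^2\big\}\,dy.$$
The constants $B_x$ are bounded above and away from zero, so $\Lambda_T\asymp H_T$. Up to an additive $\log2$, $H_T$ is the expected excess of the information $\log(1/w_X)$ over $\log N_T$. For $K$ equal strata, $H_T=\log(1+K/N_T)$.

**Theorem 1 (Efficiency threshold).** Let $m=2$.

1. If $H_T\to0$, then $\widehat\theta_T$ is efficient.
2. Under Assumption 2, if $H_T\to\infty$, then $\sqrt{T/\Lambda_T}\,(\widehat\theta_T-\theta_0)\xrightarrow{d}\mathcal N(0,1)$.
3. Under Assumption 2, $\widehat\theta_T$ is efficient only if $H_T\to0$.

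The proof is in Appendix B. We note three consequences.

First, a fixed discrete covariate with finite entropy needs no exploration. Indeed $L_x\le\log(2/w_x)$, so $H_T\to0$ by dominated convergence.

Second, the stabilization $\gamma_t=O(t^{-1/2})$ leaves $N_T\asymp\sqrt T$ and does not move the threshold. For uniform outcomes and $K$ equal strata with $\sqrt T\ll K\ll T$, the asymptotic variance is $(2/\sqrt3+o(1))\log(K/\sqrt T)$ times the efficiency bound. The experiment then converges more slowly than an RCT.

Third, consider a covariate on $[0,1]^d$ whose density is bounded above and below. Partition it into $K\asymp T^{d/(d+2)}$ equal cubes, the usual choice for Lipschitz regression. With $\gamma_t=0$ or $t^{-1/2}$, efficiency holds only for $d=1$. With $\gamma_t=t^{-1/3}$, it holds exactly for $d\le3$.

### 4.2 Asymptotic Distribution at the Threshold

**Theorem 2 (Critical limit).** Let $m=2$ and $\gamma_t\equiv0$. Suppose that $w_x=1/K$ with $K/\sqrt T\to\kappa\in(0,\infty)$, and that all strata share fixed densities $p_1,p_0$. Let $\mathcal E$ be a standard exponential variable independent of $Y(a)$, and put
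$$Z_a(v,y)=(y-f_a)\min\{\mathcal E/v,1\}+\mathbf 1[\mathcal E\le v]\,\frac{Y(a)-y}{v}.$$
Then $\sqrt T(\widehat\theta_T-\theta_0)$ converges to the law with characteristic function $\exp\{-\lambda^2(\sigma_1+\sigma_0)^2/2+\Phi(\lambda)\}$, where
$$\Phi(\lambda)=4\kappa^2\sum_a\sigma_{1-a}\int_0^\infty\!\!\int_0^1p_a(y)^2\,\mathbb E\big[e^{i(2a-1)\lambda Z_a(v,y)/\kappa}-1\big]\,dy\,dv.$$
This law has infinite variance.

The proof is in Appendix C. The limit is the efficient Gaussian term plus an independent Poisson sum over spells. In $Z_a$, the first term is the error accumulated while the treatment waits, and the second is the weighted residual that ends the wait.

### 4.3 A Lower Bound for All Estimators

One might attribute the failure to inverse probability weighting. The next theorem shows that the design itself loses information from the same threshold onward.

**Theorem 3 (No estimator restores efficiency).** Let $m=2$ and $w_x=1/K$, where $c_0N_T\le K=o(T)$ for some $c_0>0$. For every $D,\eta>0$ there is an $M$ with the following property. For all large $T$ and every estimator $\widetilde\theta_T$, some population satisfying Assumption 1 has
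$$\mathbb P\big(|\widetilde\theta_T-\theta_0|\le D/\sqrt T\big)\le\eta.$$

The proof is in Appendix D. On all these populations, a balanced RCT with inverse probability weighting has mean squared error at most $4/T$.

### 4.4 Efficiency and Regret with Three Observations

Following Kato et al. (2020), let $\texttt{regret}=\mathbb E(\widehat\theta_T-\theta_0)^2-V_T/T$.

**Theorem 4 (Three observations suffice).**

1. If $m=3$ and $Tw_X\to\infty$ in probability, then $\widehat\theta_T$ is efficient. In particular, this holds for any $K=o(T)$ strata.
2. If $m=3$ and $\gamma_t\equiv0$, then for every $T$,
$$\texttt{regret}\le\frac C{T^2}\sum_x\log(1+Tw_x),$$
where $C$ depends only on $M$ and $\varepsilon$. For $K$ strata, the sum is at most $K\log(1+T/K)$.
3. If $m=2$ and $\gamma_t\equiv0$, then $\texttt{regret}=\infty$ for every $T\ge3$.

The proof is in Appendix E. Part 2 gives, in each stratum, the logarithmic order that Neopane et al. (2025) obtain by optimism. Their result does not need a density.

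Smoothing across strata is not a substitute for this repair.

**Proposition 1 (Gaussian kernel).** Let $X$ be a fair binary covariate, and let $Y(1),Y(0)$ be uniform on $[0,1]$ and independent of $X$. Alternate treatments for $T_0\ge8$ rounds, recording $\pi_t=1/2$. Afterward, use $\gamma_t=0$ and Nadaraya–Watson estimates of the first two moments, with kernel $e^{-z^2/2}$ and bandwidth $t^{-b}$, $b>0$. Then the A2IPW estimator is inconsistent.

The proof is in Appendix F.

## 5 Hypothesis Testing

Let $\widehat V_T=T^{-1}\sum_t(\Psi_t-\widehat\theta_T)^2$. The single-stage test of $\theta_0=\mu$ rejects when $\sqrt T|\widehat\theta_T-\mu|>z_{1-\alpha/2}\widehat V_T^{1/2}$, where $z_{1-\alpha/2}$ is the standard normal quantile.

**Theorem 5 (Type I error).** Let $\mu=\theta_0$.

1. Under the conditions of Theorem 1(1), Theorem 1(2), or Theorem 4(1), the rejection probability tends to $\alpha$.
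2. For all $\alpha,\eta\in(0,1)$, there are $p_1,p_0,\kappa$ as in Theorem 2 for which the limit inferior of the rejection probability is at least $1-\eta$.

The proof is in Appendix G. The test is thus valid on both sides of the threshold, and can fail at the threshold itself.

## 6 Conclusion

Plug-in Neyman allocation is efficient with $o(\max\{\sqrt T,T\gamma_T\})$ equal strata, and with no more. The obstruction comes from variance estimates based on exactly two observations, and waiting for a third removes it. Our theorems concern continuous outcomes and partitions fixed in advance. Sharp thresholds for overlapping windows and data-dependent partitions remain open.

## References

- Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.
- Burkholder, D. L. (1966). Martingale transforms. *Ann. Math. Statist.* 37.
- Cai, Y. and Rafi, A. (2024). On the performance of the Neyman allocation with small pilots. *J. Econometrics* 242.
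- Cattaneo, M. D., Jansson, M., and Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. *Rev. Econ. Stud.* 86.
- Cook, T., Mishler, A., and Ramdas, A. (2024). Semiparametric efficient inference in adaptive experiments. arXiv:2311.18274.
- Dai, J., Gradu, P., and Harshaw, C. (2023). Clip-OGD: An experimental design for adaptive Neyman allocation in sequential experiments. *NeurIPS*.
- Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S., and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. *PNAS* 118.
- Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66.
- Hahn, J., Hirano, K., and Karlan, D. (2011). Adaptive experimental design using the propensity score. *J. Bus. Econom. Statist.* 29.
- Kato, M., Ishihara, T., Honda, J., and Narita, Y. (2020). Efficient adaptive experimental design for average treatment effect estimation. arXiv:2002.05308.
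- Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78.
- Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- Li, J. and Simchi-Levi, D. (2026). Semiparametric efficiency in sequential experiments: Characterization and design via average propensity. arXiv:2606.31190.
- Li, J., Simchi-Levi, D., and Zhao, Y. (2024). Optimal adaptive experimental design for estimating treatment effect. arXiv:2410.05552.
- Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. *JASA* 115.
- McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. *Ann. Probab.* 2.
- Melfi, V. F., Page, C., and Geraldes, M. (2001). An adaptive randomized design with application to estimation. *Canad. J. Statist.* 29.
- Neopane, O., Ramdas, A., and Singh, A. (2024). Logarithmic Neyman regret for adaptive estimation of the average treatment effect. arXiv preprint.
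- Neopane, O., Ramdas, A., and Singh, A. (2025). Optimistic algorithms for adaptive estimation of the average treatment effect. arXiv:2502.04673.
- Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.
- Starr, N. (1966). On the asymptotic efficiency of a sequential procedure for estimating the mean. *Ann. Math. Statist.* 37.
- von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36.

# Appendix

## A Preliminaries

Unless stated otherwise, constants $c,C$ depend only on $M$, $\varepsilon$, and the schedule $(\gamma_t)$. For a sequence indexed by $t\le T$, $\|\cdot\|$ is its Euclidean norm.

### A.1 Mathematical Tools

- **(M1)** (McLeish, 1974.) Suppose that the entries of a martingale difference array are bounded by constants tending to zero, and that their row sums of squares tend to one in probability. Then the row sums converge to $\mathcal N(0,1)$.
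- **(M2)** (Burkholder, 1966.) For martingale differences and $b>1$, $\mathbb E\|\xi\|^b\le C_b\,\mathbb E|\sum_t\xi_t|^b$.
- **(M3)** (von Bahr and Esseen, 1965.) For independent centered variables and $1\le b\le2$, $\mathbb E|\sum_t\xi_t|^b\le2\sum_t\mathbb E|\xi_t|^b$.

### A.2 A Single Stratum

Given $\mathbf X=(X_1,\dots,X_T)$, the strata evolve independently. Fix a stratum $x$, which we often drop from the notation. It has $n$ visits, with $\mathbb En=\bar n:=Tw_x$. Let $g_j$ be the value of $\gamma_t$ at its $j$th visit.

To compute the law of the observed data, we use the stack representation (Lattimore and Szepesvári, 2020). The $i$th unit assigned to $a$ receives outcome $Y_{a,i}$. The two stacks $(Y_{a,i})_{i\ge1}$ are i.i.d. sequences, independent of each other and of the randomization.

Let $\bar Y_{a,i}$ and $s_{a,i}$ be the values of $\widehat f(a)$ and $\widehat\sigma(a)$ after $i\ge0$ observations. Since all $s_{a,i}\le1$,
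$$\pi_t(a)\ge s_{a,i}/2\quad\text{while $a$ has $i$ observations.}\tag{2}$$

**Lemma 1.** (a) For $i\ge m$, $\mathbb P(s_{a,i}\le z)\le(Cz)^{i-1}$. Hence
$$\mathbb P\big(\inf_is_{a,i}\le z\big)\le Cz,\qquad \mathbb P\big(\inf_{i\ne2}s_{a,i}\le z\big)\le Cz^2.$$

(b) As $k\to\infty$, in probability and uniformly over strata and populations,
$$\sup_{i\ge k}\big(|\bar Y_{a,i}-f_a|+|s_{a,i}-\sigma_a|\big)\to0,\qquad \frac1k\sum_{i\le k}\frac1{s_{a,i}}-\frac1{\sigma_a}\to0,$$
and the number of observations of $a$ after $k$ visits tends to infinity.

*Proof.* (a) The points of $[0,1]^i$ with empirical standard deviation at most $z$ lie in a cylinder of length $\sqrt i$ and radius $z\sqrt i$. Its volume is at most $\sqrt i\,(4\pi ez^2)^{(i-1)/2}$. Multiply by the density bound $(1+M)^i$. The other two bounds follow by summing over $i$.

(b) The first limit follows from Hoeffding's inequality and a union bound. The second follows from the first and (a). By (2), given the stacks, the number of observations dominates a binomial variable with $k$ trials and success probability $\inf_is_{a,i}/2$. Now apply (a). ∎

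### A.3 Decomposition of the Score

Use one uniform variable $\xi_t$ to generate both $A_t=\mathbf 1[\xi_t\le\pi_t(1)]$ and $A_t^*=\mathbf 1[\xi_t\le\pi^*(1\mid X_t)]$. Define
$$z_t(a)=\frac{\mathbf 1[A_t=a](Y_t-\widehat f_t(a))}{\pi_t(a)}+\widehat f_t(a)-f_a(X_t),\qquad z_t^*(a)=\frac{\mathbf 1[A_t^*=a](Y_t(a)-f_a(X_t))}{\pi^*(a\mid X_t)}.$$
For $m=2$, let $I_t(a)$ indicate that $a$ has exactly two past observations in stratum $X_t$. For $m=3$, let $I_t(a)=0$. Put
$$\psi_t=z_t^*(1)-z_t^*(0),\qquad r_t=I_t(1)z_t(1)-I_t(0)z_t(0),$$
and define $e_t$ by
$$\Psi_t-\theta_0=(\theta(X_t)-\theta_0+\psi_t)+r_t+e_t.\tag{3}$$
The terms in parentheses are bounded, centered, and i.i.d. with variance $V_T$. Given $\mathbf X$, each of $\psi_t,r_t,e_t$ is a martingale difference sequence. Write $R=\sum_tr_t$ and $S=\sum_t(\theta(X_t)-\theta_0)$.

**Lemma 2.** If $Tw_X\to\infty$ in probability, then $\mathbb E(\sum_te_t)^2=\mathbb E\|e\|^2=o(T)$.

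*Proof.* Let $\tau_t$ be the second moment of $e_t$ given $\mathbf X$ and the past. It is a function of the observed data. By (2),
$$\tau_t\le C\sum_a\frac1{\inf_{i\ne2}s_{a,i}},$$
and these bounds are uniformly integrable by Lemma 1(a).

Suppose that both treatments have at least three observations and that all four estimates are within a small $\eta$ of their targets. Then $\pi_t$ is bounded away from $0$ and $1$, and $|\pi_t-\pi^*|\le C(\eta+\gamma_t)$. Hence $\tau_t\le C(\eta+\gamma_t)$.

By Lemma 1(b), at the $j$th visit to any stratum we therefore have $\mathbb E[\tau_t\mid\mathbf X]\le\epsilon_j+C\gamma_t$, for a fixed sequence $\epsilon_j\to0$. For fixed $j$, the expected number of rounds among the first $j$ visits to their stratum is at most $\sum_x\min\{Tw_x,j\}=o(T)$. Averaging over $t$ proves the claim. ∎

### A.4 Spells with Two Observations

Let $m=2$, and fix a stratum and a treatment $a$. Its *spell* is the set of visits with $I_t(a)=1$. Primes denote quantities for treatment $1-a$. Put
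$$u=|Y_{a,1}-Y_{a,2}|/2,\qquad y=(Y_{a,1}+Y_{a,2})/2.$$
Their joint density is $\phi(u,y)=4p_a(y+u)p_a(y-u)$. It is bounded, and
$$\int|\phi(u,y)-4p_a(y)^2|\,dy\le Cu.\tag{4}$$

Let $J$ be the visit at which $a$ receives its second observation, or $n$ if there is none. Up to that visit the design uses $\widehat\sigma^2(a)=\varepsilon$. Thus $J=O_p(1)$ uniformly, and $J$ and the other stack are jointly independent of the stack of $a$.

At a visit $j>J$ within the spell, $a$ is assigned with probability
$$h_j=\frac{g_j}2+(1-g_j)\frac u{u+s'_{j-3}}\ \ge\ \frac{\bar u}2,\qquad \bar u:=\max\{u,\gamma_T\}.$$
Put $\Sigma(u)=\sum_{j\le n}g_j+u\sum_{i\le n}1/s_i'$. Since $1-h_j\ge(1-g_j/2)/(1+u/s'_{j-3})$,
$$\sum_{J<j\le n}h_j\le\Sigma(u),\qquad\prod_{J<j\le n}(1-h_j)\ge e^{-\Sigma(u)}.\tag{5}$$

Let $W$ be the length of the spell. Let $\Delta=(Y_{a,3}-y)/h_{J+W}$ if a third observation occurs, and $\Delta=0$ otherwise. The sum of $z_t(a)$ over the spell is
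$$R_{a,x}=W(y-f_a)+\Delta.$$
It has mean zero given $(\mathbf X,u,y)$, and $R=\sum_x(R_{1,x}-R_{0,x})$.

Given $\mathbf X$ and both stacks, $W$ is at most $n$ and is dominated by a geometric variable with parameter $\bar u/2$. For $1\le b\le2$, each visit $j$ of the spell contributes at most $h_j^{1-b}$ to the mean of $|\Delta|^b$. Therefore
$$\mathbb E\big[(W+|\Delta|)^b\mid\mathbf X,\text{stacks}\big]\le C\,\bar u^{\,1-b}\min\{n,1/\bar u\}.\tag{6}$$

Let $\delta=N_T/T=\max\{T^{-1/2},\gamma_T\}$. Split $r_t=r_t^++r_t^-$ and $R=R^++R^-$ into the contributions of spells with $u>\delta$ and with $u\le\delta$. Put
$$G_T=\frac1{N_T}\sum_x\log(1+N_Tw_x)\le1.$$

**Lemma 3.** We have
$$\mathbb E(R^+)^2=\mathbb E\|r^+\|^2\le CTH_T,\qquad \mathbb E|R^-|+\mathbb E\|r^-\|\le C\sqrt{TG_T},\qquad \mathbb E|R^-|^{3/2}\le CT^{3/4}.$$

*Proof.* By (6) with $b=2$,
$$\mathbb E\big[(W+|\Delta|)^2\mathbf 1[u>\delta]\mid\mathbf X\big]\le C\int_\delta^\infty\frac{n\,du}{u(1+nu)}=Cn\log\Big(1+\frac1{n\delta}\Big).\tag{7}$$
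The right side is concave in $n$, so its mean is at most $C\bar nL_x$. Summing over the conditionally independent strata gives the first claim.

If $\delta=\gamma_T$, then (6) with $b=2$ gives
$$\mathbb E(R^-)^2=\mathbb E\|r^-\|^2\le C\sum_x\min\{Tw_x,1/\delta\}\le CTG_T,$$
which implies both remaining claims.

If $\delta=T^{-1/2}$, then (6) with $b=1$ gives
$$\mathbb E\sum_t|r_t^-|\le C\sum_x\log(1+Tw_x\delta)=C\sqrt T\,G_T,$$
which implies the second claim. By (6) with $b=3/2$ and (M3), $\mathbb E|R^-|^{3/2}\le CT\delta^{1/2}=CT^{3/4}$. ∎

**Lemma 4.** Let $Q$ be the sum of $\Delta^2$ over all spells with $u>\delta$. Under Assumption 2:

(a) $\mathbb EQ^2\le CT^2(H_T+H_T^2)$ for large $T$.

(b) If $H_T\to\infty$, then $Q/(T\Lambda_T)\to1$ in probability.

(c) If $\liminf H_T>0$, then $\liminf\mathbb EQ/T>0$.

*Proof.* (a) Each stratum contributes at most $8/\delta^2\le8T$ to $Q$, so
$$\operatorname{Var}(Q\mid\mathbf X)\le8T\,\mathbb E[Q\mid\mathbf X].\tag{8}$$
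The right side of (7) is at most $C\max\{n,\bar n\}L_x$. Hence $\mathbb E[Q\mid\mathbf X]$ has $L^2$ norm at most $CTH_T$, and (a) follows.

For (b) and (c), sum over the visit at which the third observation occurs:
$$\mathbb E\big[\Delta^2\mathbf 1[u>\delta]\mid\mathbf X\big]=\bar n\int_\delta^{1/2}\beta(u)\,\mathbb E[F(u)\mid\mathbf X]\,\frac{du}u,\tag{9}$$
where
$$\beta(u)=\int\phi(u,y)\{\sigma_a^2+(y-f_a)^2\}\,dy,\qquad F(u)=\frac1{\bar n}\sum_{J<j\le n}\frac u{h_j}\prod_{J<i<j}(1-h_i).$$
By (4), $|\beta(u)-\beta(0)|\le Cu$. Also $\beta(0)\ge c$, and $B_x$ is the sum of $\beta(0)\sigma'$ over the two treatments. Since $h_j\ge u/2$,
$$F(u)\le2\min\{n,2/u\}/\bar n.\tag{10}$$
Finally, (1) gives $\mathbb E\sum_{j\le n}g_j\le C\bar n\delta$.

(b) Consider any sequence of strata and values of $u$ with $\bar nu\to0$ and $u/\delta\to\infty$. By Lemma 1(b), $\Sigma(u)\to0$ in probability. By (5), all the products in $F(u)$ then tend to one. Moreover $\bar n^{-1}\sum_jg_j/u\to0$ in probability. Together with Lemma 1(b), this shows that $u/h_j$ is within any fixed distance of $\sigma'$ for all but $o_p(\bar n)$ indices. Since $u/h_j\le2$ and $(n-J)/\bar n\to1$, we get $F(u)-\sigma'\to0$ in probability. By (10), the convergence also holds in $L^1$.

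Thus for each $\eta>0$ there is an $A>1$ such that, for large $T$ and all strata,
$$\mathbb E|\beta(u)F(u)-\beta(0)\sigma'|\le\eta\quad\text{for }A\delta\le u\le1/(A\bar n).$$
The $du/u$ measure of this possibly empty interval differs from $L_x$ by at most $\log(2A^2)$. By (10), the rest of the integral in (9) has mean at most $C(1+\log A)$. Summing over strata and treatments,
$$\mathbb E\big|\mathbb E[Q\mid\mathbf X]-T\Lambda_T\big|\le2\eta TH_T+C(1+\log A)T.$$
By (8), $Q-\mathbb E[Q\mid\mathbf X]=O_p(T\sqrt{H_T})$. Since $\Lambda_T\asymp H_T\to\infty$, (b) follows.

(c) Fix $A>1$ and let $\delta\le u\le A/\bar n$. For large $T$, with probability at least $1/2$ we have $n-J\ge\bar n/2$ and $\Sigma(u)\le C\bar nu$. On that event, (5) and the Cauchy–Schwarz inequality give
$$F(u)\ge\frac u{\bar n}\,e^{-\Sigma(u)}\frac{(n-J)^2}{\Sigma(u)}\ge\frac{e^{-CA}}{4C}.$$
If $N_Tw_x\le A-1$, the mean of (9) is therefore at least $c_A\bar n\log(A/(N_Tw_x))\ge c_A\bar nL_x$, with $c_A>0$. The other strata contribute at most $1/(A-1)$ to $H_T$. So $\mathbb EQ\ge c_AT\{H_T-1/(A-1)\}$, and we choose $A$ large. ∎

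**Lemma 5.** Let $V_T^\circ=\mathbb E(\sigma_1(X)+\sigma_0(X))^2$. Under Assumption 2, for every $\lambda$,
$$\mathbb Ee^{i\lambda\sqrt T(\widehat\theta_T-\theta_0)}=e^{-\lambda^2V_T^\circ/2}\,\mathbb Ee^{i\lambda(S+R)/\sqrt T}+o(1).$$

*Proof.* By Lemma 2 we may discard $\sum_te_t$. Condition on $\mathbf X$, and let $O_x$ and $R_x$ be the sums of $\psi_t$ and $r_t$ over stratum $x$. The $L^3$ norm of $O_x$ is at most $Cn^{1/2}$. Integrating (6) with $b=3/2$ shows that the $L^{3/2}$ norm of $R_x$ is at most $Cn^{1/3}$. By Hölder's inequality,
$$\big|\mathbb Ee^{i\lambda(O_x+R_x)/\sqrt T}-\mathbb Ee^{i\lambda O_x/\sqrt T}\,\mathbb Ee^{i\lambda R_x/\sqrt T}\big|\le C\lambda^2n^{5/6}/T.$$
The sum of these bounds over strata has mean at most $C\lambda^2(\inf_xTw_x)^{-1/6}\to0$.

Since the strata are conditionally independent, the conditional characteristic function of $(\sum_t\psi_t+R)/\sqrt T$ factorizes up to $o_p(1)$. The $\psi_t$ are bounded and conditionally independent, so their factor is $e^{-\lambda^2V_T^\circ/2}+o_p(1)$. Multiply by $e^{i\lambda S/\sqrt T}$ and take expectations. ∎

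## B Proof of Theorem 1

### Step 1: Sufficiency

If $H_T\to0$, then $N_Tw_X\to\infty$ in probability. Hence $Tw_X\to\infty$ in probability and $G_T\to0$. Lemmas 2 and 3 give $\sum_t(r_t+e_t)=o_p(\sqrt T)$. Part 1 follows from (3) and the central limit theorem for bounded i.i.d. arrays.

### Step 2: The Case $H_T\to\infty$

By (3) and Lemmas 2 and 3,
$$T(\widehat\theta_T-\theta_0)=R^++O_p(\sqrt T).$$
In a round that supplies the third observation of a spell with $u>\delta$, $r_t^+$ is within $2$ of $\pm\Delta$. In every other round, $|r_t^+|\le2$. Therefore
$$|r_t^+|\le4\sqrt T,\qquad\big|\,\|r^+\|-\sqrt Q\,\big|\le2\sqrt T.$$
By Lemma 4(b), $\|r^+\|^2/(T\Lambda_T)\to1$ in probability. Applying (M1) to $r_t^+/\sqrt{T\Lambda_T}$ proves part 2.

### Step 3: Necessity

Suppose that $\widehat\theta_T$ is efficient and $H_T\not\to0$. By Step 2, $H_T$ is bounded. Pass to a subsequence on which $H_T$ has a positive limit and $V_T,V_T^\circ$ converge.

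By Lemma 5, $(S+R)/\sqrt T$ has the same, possibly degenerate, normal limit as $S/\sqrt T$. Both are bounded in $L^{3/2}$, by Lemma 3. Let $\varphi(z)=\sqrt{1+z^2}$. Since $\mathbb E[R\mid\mathbf X]=0$,
$$\mathbb E\Big[\varphi\Big(\frac{S+R}{\sqrt T}\Big)-\varphi\Big(\frac S{\sqrt T}\Big)-\varphi'\Big(\frac S{\sqrt T}\Big)\frac R{\sqrt T}\Big]\to0.$$
Strict convexity of $\varphi$ and tightness of $S/\sqrt T$ imply $R/\sqrt T\to0$ in probability, and hence in $L^{5/4}$. By (M2), $\|r\|=o_p(\sqrt T)$.

Under Assumption 2, the number $K$ of strata is $o(T)$. At most $2K$ rounds supply a third observation, so
$$\sqrt Q\le\|r\|+2\sqrt{2K}=o_p(\sqrt T).$$
By Lemma 4(a), $\mathbb EQ=o(T)$. This contradicts Lemma 4(c). ∎

## C Proof of Theorem 2

Here $S=0$ and $V_T^\circ=(\sigma_1+\sigma_0)^2$. By Chernoff's bound, all strata satisfy $|n/\bar n-1|\le T^{-1/8}$ with probability tending to one. By Lemma 5 and conditional independence, it suffices to show that
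$$K\,\mathbb E\big[e^{i\lambda(R_{1,x}-R_{0,x})/\sqrt T}-1\big]\to\Phi(\lambda)$$
for a stratum with any deterministic number of visits $n\sim\bar n$.

### Step 1: Separating the Treatments

Let $\zeta_a=e^{i(2a-1)\lambda R_{a,x}/\sqrt T}-1$. The bracket above equals $\zeta_1+\zeta_0+\zeta_1\zeta_0$. By (6) and the Cauchy–Schwarz inequality,
$$\mathbb E\big[|\zeta_1\zeta_0|\mid\text{stacks}\big]\le\prod_a\min\Big\{2,\frac{C|\lambda|}{u_a\sqrt T}\Big\}.$$
The variables $u_1,u_0$ are independent with bounded densities. So $\mathbb E|\zeta_1\zeta_0|=O(T^{-1}\log^2T)=o(1/K)$.

### Step 2: The Limit for One Treatment

Substituting $u=\sigma'v/\bar n$ gives
$$K\,\mathbb E\zeta_a=\frac{K\sigma'}{\bar n}\iint\phi(\sigma'v/\bar n,y)\,\mathbb E[\zeta_a\mid u,y]\,dy\,dv.$$
Here $K/\bar n\to\kappa^2$ and $\bar n/\sqrt T\to1/\kappa$.

Fix $(v,y)$. We have $\bar nh_j=v\sigma'/(u+s'_{j-3})$, where $s_j'\to\sigma'$ and $\inf_js_j'>0$ almost surely. Also $J=O_p(1)$. Hence $W/\bar n$ and the indicator of a third observation converge jointly to $\min\{\mathcal E/v,1\}$ and $\mathbf 1[\mathcal E\le v]$. When that observation occurs, $\bar nh_{J+W}\to v$ in probability. Thus $R_{a,x}/\bar n\xrightarrow{d}Z_a(v,y)$.

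Since $R_{a,x}$ is conditionally centered, (6) gives $|\mathbb E[\zeta_a\mid u,y]|\le\min\{2,C_\kappa\lambda^2/v^2\}$. Dominated convergence yields the term of $\Phi$ for treatment $a$. The same bound shows that $\Phi$ is continuous at zero, so Lévy's continuity theorem applies.

### Step 3: Infinite Variance

Conditioning on $\mathcal E$ gives $\mathbb EZ_a(v,y)^2\ge\sigma_a^2(1-e^{-v})/v^2$, which is not integrable at $v=0$. By Fatou's lemma, $-\operatorname{Re}\Phi(\lambda)/\lambda^2\to\infty$ as $\lambda\to0$. The limit therefore has infinite variance. ∎

## D Proof of Theorem 3

For $\omega\in(0,1)$, let $k_\omega(y)=(2/\omega)(1-y/\omega)_+$, a density with $\int k_\omega^2=4/(3\omega)$. Draw independent fair signs $\chi_x$, and set
$$p_0(y\mid x)=1,\qquad p_1(y\mid x)=\tfrac12k_\omega(y)+\tfrac12\big\{1+\chi_x(y-\tfrac12)\big\}.$$
Assumption 1 holds with $M$ depending only on $\omega$, and
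$$\theta_0=\text{const}+\frac1{24K}\sum_x\chi_x.$$
The constants in this proof do not depend on $\omega$.

### Step 1: Many Strata Receive at Most Two Treated Units

Let $U$ be the number of such strata. For every $\mathbf X$, at least half of the strata satisfy both
$$n\le4\bar n\qquad\text{and}\qquad\sum_jg_j\le\frac4K\sum_{t\le T}\gamma_t.$$
The last bound is $O(1)$ by (1) and $K\ge c_0N_T$.

Consider such a stratum, with $a=1$ and $T$ large. By (4), $\mathbb P(u\le1/\bar n)\ge1/(\omega\bar n)$. Independently, $\sum_{i\le4\bar n}1/s_i'\le16\bar n$ with probability at least $1/2$, by Lemma 1(b) and $1/\sigma'=\sqrt{12}<4$. On these two events $\Sigma(u)=O(1)$. By (5), no third treated unit then arrives with probability bounded below.

Given $(\mathbf X,\chi)$, $U$ is thus a sum of independent indicators with mean at least $\ell:=c_1K^2/(\omega T)$, for some $c_1>0$. Chebyshev's inequality gives $\mathbb P(U<\ell/2)\le4/\ell$.

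### Step 2: The Posterior Is Spread Out

The assignment probabilities are functions of the observed data, so the signs remain independent given the data. One treated outcome has likelihood ratio in $[1/3,3]$. In each of the $U$ strata, both signs therefore have posterior probability at least $1/10$.

By Fourier inversion, every value of $\sum_x\chi_x$ has posterior probability at most
$$\frac1{2\pi}\int_{-\pi}^{\pi}\big(1-0.36\sin^2(z/2)\big)^{U/2}dz\le\frac C{\sqrt U}.$$
An interval of length $2D/\sqrt T$ contains at most $1+24DK/\sqrt T$ possible values of $\theta_0$. Averaging over the prior and using $K\ge c_0\sqrt T$,
$$\mathbb P\big(|\widetilde\theta_T-\theta_0|\le D/\sqrt T\big)\le\frac4\ell+\frac{C(1+24DK/\sqrt T)}{\sqrt{\ell/2}}\le C'(1+D)\sqrt\omega.$$
Choose $\omega$ so that the right side is at most $\eta$. Some choice of signs then satisfies the same bound. ∎

## E Proof of Theorem 4

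**Part 1.** For $m=3$ we have $r_t=0$, so (3) and Lemma 2 give efficiency. With $K$ strata, $\mathbb P(Tw_X\le A)\le AK/T$ for every $A$.

**Part 2.** In a given round, write $s_a=\widehat\sigma_t(a)$, $b_a=\widehat f_t(a)-f_a$, and $d_a=(s_a-\sigma_a)^2+b_a^2$. Given $X_t$ and the past, the variance of $\Psi_t$ is
$$\sum_a\frac{\sigma_a^2}{\pi_t(a)}+\pi_t(1)\pi_t(0)\Big(\frac{b_1}{\pi_t(1)}+\frac{b_0}{\pi_t(0)}\Big)^2.$$
Since $\pi_t(a)\propto s_a$, this exceeds $(\sigma_1+\sigma_0)^2$ by
$$\frac{\{(\sigma_1-s_1)s_0-(\sigma_0-s_0)s_1\}^2+(b_1s_0+b_0s_1)^2}{s_1s_0}\le2\sum_a\frac{d_a}{s_a}.$$

By (2), given the stacks, the expected number of visits at which $a$ has $i$ observations is at most $\min\{n,2/s_{a,i}\}$. Let $d_{a,i}\le2$ be the value of $d_a$ at those visits. The total expected excess in a stratum is then at most
$$2\sum_a\sum_{i<n}\mathbb E\Big[\frac{d_{a,i}}{s_{a,i}}\min\Big\{n,\frac2{s_{a,i}}\Big\}\Big].$$
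We bound the terms in three ranges.

- For $i\le2$, $s_{a,i}=\sqrt\varepsilon$ and the term is bounded.
- For $i=3$, Lemma 1(a) and a dyadic decomposition give the bound $C\sum_{k\ge0}2^{-k}\min\{n,2^k\}\le C\log(1+n)$.
- For $i\ge4$, Lemma 1(a) gives $\mathbb Es_{a,i}^{-5/2}\le C$, and Hoeffding's inequality gives $\mathbb Ed_{a,i}^5\le Ci^{-5}$. By Hölder's inequality, the term is at most $C/i$.

The stratum thus contributes at most $C\log(1+n)$ to $T^2\,\texttt{regret}$. Jensen's inequality gives both stated bounds.

**Part 3.** With positive probability, the first three units share a stratum and the first two are treated. This event is independent of the stacks. On it, the conditional variance of $\Psi_3$ is at least $\sigma_1^2\sqrt\varepsilon/u$. By (4), $\mathbb E[1/u]=\infty$. The martingale $\sum_{s\le t}(\Psi_s-\theta_0)$ therefore has infinite second moment at $t=3$, and hence at all later times. ∎

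## F Proof of Proposition 1

With positive probability, after $T_0$ rounds the cell $(a,x)=(1,1)$ holds exactly one outcome $y_0\ne1/2$, and each other cell holds at least two distinct outcomes. Condition on such a history. Constants may now depend on it.

The estimated variance is a weighted variance, with weight $1$ on the same stratum and $e^{-t^{2b}/2}$ on the other. In the three other cells it is at least $c/t$. There, $z_t(a)$ has conditional variance $O(\sqrt t)$. By the martingale strong law, these cells contribute $o(1)$ to $\widehat\theta_T-\theta_0$ almost surely.

While cell $(1,1)$ holds only $y_0$, its estimates satisfy
$$0<\widehat\sigma_t^2\le te^{-t^{2b}/2},\qquad|\widehat f_t-y_0|\le te^{-t^{2b}/2}.$$
The odds of treatment in stratum $1$ are then at most $q_t=Cte^{-t^{2b}/4}$, which is summable. With probability at least $\prod_t(1+q_t)^{-1}>0$, no further unit of that stratum is treated. On this event, $\widehat\theta_T-\theta_0\to(y_0-1/2)/2\ne0$ almost surely. ∎

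## G Proof of Theorem 5

**Part 1.** We have $\widehat V_T=\|\Psi-\theta_0\|^2/T-(\widehat\theta_T-\theta_0)^2$.

In the two efficient cases, $\|r\|+\|e\|=o_p(\sqrt T)$, so (3) gives $\widehat V_T/V_T\to1$ in probability. When $H_T\to\infty$, Lemmas 2 and 3 give $\|\Psi-\theta_0\|=\|r^+\|+O_p(\sqrt T)$. Step 2 of Appendix B then gives $\widehat V_T/\Lambda_T\to1$ in probability. Slutsky's lemma completes the proof.

**Part 2.** For $\rho,\omega\in(0,1)$ and $k_\omega$ as in Appendix D, take
$$p_0=1,\qquad p_1=\rho+(1-\rho)k_\omega,\qquad\kappa=\Big(4\rho\,\sigma_0\int p_1^2\Big)^{-1}.$$
As $\omega\to0$, we have $\kappa\to0$, and the density $p_1^2/\int p_1^2$ concentrates at $0$. Also $Y(1)$ converges in law to a variable $Y_\rho$ that is uniform with probability $\rho$ and zero otherwise.

### Step 1: The Numerator

Replace $v$ by $v/\kappa$ in $\Phi$. The expectation in the integrand is then bounded by $\min\{2,C\lambda^2/v^2\}$, with an absolute constant $C$. As $\omega\to0$, the term for $a=0$ is $O(\kappa)$. Put $\zeta=Y_\rho-\rho\mathcal E/2$, so that $\mathbb E\zeta=0$. By dominated convergence,
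$$\Phi(\lambda)\to\frac1\rho\int_0^\infty\mathbb E\big[e^{i\lambda\zeta/v}-1\big]dv=-\frac{\pi\,\mathbb E|\zeta|}{2\rho}|\lambda|-i\lambda\frac{\mathbb E[\zeta\log|\zeta|]}\rho.$$
The equality uses the identity (Sato, 1999, Section 14)
$$\int_0^\infty\big(e^{izq}-1-izq\mathbf 1[q\le1]\big)\frac{dq}{q^2}=-\frac\pi2|z|-iz\log|z|+ic_*z,$$
where $c_*$ is an absolute constant.

We have $\mathbb E|\zeta|\le\rho$ and $\mathbb E[\zeta\log|\zeta|]=(\rho/2)\log(1/\rho)+O(\rho)$. So, as $\omega\to0$, the law in Theorem 2 converges to that of a sum of two independent variables. One is centered normal with variance at most one. The other is Cauchy with scale at most $\pi/2$ and location $-\frac12\log(1/\rho)+O(1)$.

### Step 2: The Denominator

Let $\sum\Delta^2$ run over all spells. By (3) and Lemma 2,
$$\sqrt{T\widehat V_T}\le\|\psi\|+\|e\|+2\sqrt T+\Big(\sum\Delta^2\Big)^{1/2}\le(3+o_p(1))\sqrt T+\Big(\sum\Delta^2\Big)^{1/2}.$$
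For $D>0$,
$$\mathbb P\Big(\sum\Delta^2>DT\Big)\le\sum\mathbb E\min\Big\{1,\frac{\Delta^2}{DT}\Big\}.$$
Use $|\Delta|\le2|Y_{a,3}-y|/u$, substitute $u=v/\sqrt T$, and note that $\int_0^\infty\min\{1,z^2/v^2\}\,dv=2|z|$. Dominated convergence gives
$$\limsup_T\mathbb P\Big(\sum\Delta^2>DT\Big)\le\frac{16\kappa}{\sqrt D}\sum_a\int p_a(y)^2\,\mathbb E|Y(a)-y|\,dy.$$
As $\omega\to0$, the right side tends to $2/(\sigma_0\sqrt D)<7/\sqrt D$, for every $\rho$.

### Conclusion

Choose $D$ with $7/\sqrt D<\eta/2$. Then choose $\rho$ small, and then $\omega$ small. For all large $T$, Step 2 gives $\widehat V_T^{1/2}\le4+\sqrt D$ with probability at least $1-\eta/2$. Theorem 2 and Step 1 give
$$\sqrt T(\widehat\theta_T-\theta_0)<-z_{1-\alpha/2}(4+\sqrt D)$$
with probability at least $1-\eta/2$. The test rejects on the intersection of these events. ∎
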